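# Counting D-Stationary Points of ρ-Margin Loss SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and So [2022] gave an algorithm that computes a d(irectional)-stationary point, equivalently a local minimum, of the SVM with ρ-margin loss. We ask how many such points there are. For random labels and weak regularization, we determine the expected number of nonconstant stationary points of every type exactly, for every sample size $n$ and dimension $d$. The answer is the same for all generic features. Under the surjectivity assumption of Tian and So, there are on average $2^n-3+2^{1-n}$ nonconstant Clarke stationary points, of which $(3/2)^n-2+2^{-n}$ are d-stationary. For all generic features, the number of local minima concentrates at its mean when $d=o(\sqrt n)$ and has the growth rate of its mean when $d=o(n)$. For Gaussian features and any fixed regularization, we find the exponential rate of the expected number of strict local minima in closed form. It has a phase transition at $n=3d$.

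## 1 INTRODUCTION

A convergence theorem for a nonconvex problem names a set in which the iterates end up. The strength of the guarantee depends on how large that set is and what it contains. For nonsmooth problems there are several nested candidates, and much effort goes into reaching the smallest.

We measure these sets for the ρ-margin loss SVM. Given features $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in\{\pm1\}^n$, the problem is

$$\min_{\theta\in\mathbb R^d,\,b\in\mathbb R}F(\theta,b):=\frac c2\|\theta\|^2+\sum_{i=1}^n\phi_\rho\big(y_i(\theta^\top x_i+b)\big),\tag{1.1}$$

where $c,\rho>0$ and $\phi_\rho(u)=\min(1,\max(0,1-u/\rho))$. Every constant classifier with $|b|>\rho$ is a local minimizer, whatever the data. We therefore count only *nonconstant* points, meaning those with $\theta\neq0$.

### 1.1 Prior Arts

Global minimization of (1.1) is NP-hard [Maibing and Igel, 2015]. Tian and So [2022] showed that a semi-proximal ADMM reaches a d-stationary point when the data matrix is surjective, whereas DC algorithms guarantee only DC-criticality. Their synthetic experiment uses Gaussian features and random labels. Tian and So [2025] studied how to test stationarity. Local minima have been described as convex SVM solutions on subsamples by Suzumura et al. [2017] and, for a related 0/1 loss, by Zhang et al. [2026]. We start from this description. We know of no earlier count of the stationary points of (1.1).

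Counts are available for other empirical risks. Auer et al. [1995] constructed data on which a single neuron has exponentially many local minima. For smooth losses and Gaussian features, the Kac–Rice method gives variational formulas for the expected number of critical points [Maillard et al., 2020]. For local minima it gives upper bounds on the exponential rate [Asgari et al., 2025, Maillard et al., 2026], which are sharp when the landscape trivializes [Montanari and Saeed, 2026].

In the nonsmooth case, Wang et al. [2026] treat Gaussian robust phase retrieval in fixed dimension $d\ge4$. They obtain $\Omega(n^{d/2-1})$ spurious minima in expectation, and at least one with asymptotic probability at least $0.136$.

These average-case results are asymptotic and depend on the law of the features. They leave the following question open:

*How many stationary points of each type does the ρ-margin loss SVM have, and how does the answer depend on the features?*

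### 1.2 Contributions

- We give an exact finite-sample formula for the expected number of stationary points of each type and each training error. It does not depend on the features (Theorem 3.4).
- We prove a law of large numbers and high-probability lower bounds for the number of local minima, again for all generic features and in growing dimension (Theorem 3.6).
- For Gaussian features and fixed $c,\rho$, we prove matching upper and lower bounds on the exponential rate of the mean at every aspect ratio. In the surjective range, exponentially many minima occur with high probability (Theorem 3.8).

**Notations.** We identify $(\theta,b)$ with $f(x)=\theta^\top x+b$ and write $q_i=y_if(x_i)$. Point $i$ is *correct* if $q_i>0$. The matrix $Z$ has rows $z_i=y_i(x_i,1)$. If $Z$ is surjective, $\sigma>0$ is its $n$-th singular value, which does not depend on $y$. A labeling of a set of points is *separable* if it is the strict sign pattern of an affine function. Unless stated otherwise, the labels are independent uniform signs. Logarithms are natural.

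## 2 PRELIMINARIES

Rescaling $(\theta,b)$ by $\rho$ replaces $(c,\rho)$ by $(c\rho^2,1)$. We state the theorems for general $\rho$ and take $\rho=1$ in all characterizations and proofs.

### 2.1 Stationarity Notions

A point is *d-stationary* if all directional derivatives of $F$ there are nonnegative. It is *l-stationary* or *C-stationary* if the limiting or Clarke subdifferential, respectively, contains $0$. For the decomposition $\phi_1(u)=(1-u)_+-(-u)_+$, it is *DC-critical* if

$$c(\theta,0)=\sum_i\lambda_iz_i,\qquad \lambda_i\in\begin{cases}\{1\}&0<q_i<1,\\ [0,1]&q_i\in\{0,1\},\\ \{0\}&\text{otherwise.}\end{cases}\tag{2.1}$$

Each of these four properties implies the next. For (1.1), d-stationarity is equivalent to local minimality [Tian and So, 2022, Section 2.2 and Proposition 3.5].

### 2.2 Other Useful Notions

**Fact 2.1** (Cover [1965]; see also Wendel [1962]). *Take $s\ge1$ vectors in $\mathbb R^D$, any $D$ or fewer of which are linearly independent. Linear functionals produce exactly $C(s,D):=2\sum_{j<D}\binom{s-1}{j}$ strict sign patterns on them.*

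Hence $s$ points in general position in $\mathbb R^d$ have

$$H(s):=2\sum_{j=1}^d\binom{s-1}{j}$$

nonconstant separable labelings. We set $H(0)=0$ and define

$$M(n,d):=2^{-n}\sum_{s=0}^n\binom ns H(s).$$

**Definition 2.2** (interpolant). Let $A\subseteq[n]$ index affinely independent points, and let $v\in\{-1,0,1\}^A$ be nonconstant. The *interpolant* $f_{A,v}$ minimizes $\|\theta\|$ subject to $f(x_i)=v_i$ on $A$. It is characterized by these equations together with

$$(\theta,0)=\sum_{i\in A}\mu_i(x_i,1)$$

for a unique vector $\mu$. Let $\mu^*$ be the largest $|\mu_i|$ over all interpolants. It depends only on the features.

## 3 MAIN RESULTS

Throughout, $n\ge2$ and $d\ge1$. Sections 3.1 and 3.2 use the following two assumptions.

**Assumption 3.1** (generic). *Any $d+1$ or fewer features are affinely independent, and $f_{A,v}(x_j)\notin\{-1,0,1\}$ for every interpolant and every $j\notin A$.*

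**Assumption 3.2** (weak regularization). $c\rho^2\mu^*<1$.

The first holds for Lebesgue-almost all features. If $Z$ is surjective, the second holds whenever $c\rho^2<\sigma^2/\sqrt n$. Both claims are proved in Section 4.3.

### 3.1 Exact Count

**Proposition 3.3.** *A nonconstant $f$ is DC-critical if and only if it is an interpolant $f_{A,v}$ with*

$$y_i\mu_i>0,\quad y_iv_i\ge0\quad(i\in A),\qquad\qquad q_j\notin[0,1]\quad(j\notin A).$$

*Every such point is C-stationary. If $v$ has no zero entry, it is a strict local minimizer. Otherwise it is not l-stationary.*

Call the number of data points on the decision boundary the *index* of $f$. Let $N_{k,s}$ count the nonconstant C-stationary points with index $k$ and $s$ correct points. Then $N:=\sum_sN_{0,s}$ counts the nonconstant d-stationary points.

**Theorem 3.4.** *For $0\le k\le d$ and $1\le s\le n-k$,*

$$\mathbb EN_{k,s}=\frac1{2^n}\cdot\frac{n!}{k!\,s!\,(n-k-s)!}\Big(C(s,d+1-k)-2\cdot\mathbf 1\{k=0\}\Big).$$

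*All other $N_{k,s}$ vanish. In particular, $\mathbb EN=M(n,d)$.*

Thus the mean number of local minima equals the mean number of nonconstant linear dichotomies of a random half of the sample.

**Corollary 3.5.** *If $Z$ is surjective, then*

$$\mathbb EN=\Big(\frac32\Big)^n-2+2^{-n},\qquad \mathbb E\sum_{k,s}N_{k,s}=2^n-3+2^{1-n}.$$

*Proof.* Here $n\le d+1$, so $C(s,d+1-k)=2^s$. The multinomial theorem gives

$$\sum_{k,s}t^k\,\mathbb EN_{k,s}=2^{-n}\big[(3+t)^n-(1+t)^n-2(2^n-1)\big].$$

Take $t=0$ and $t=1$. □

In the mean, d-stationarity keeps a fraction of about $(3/4)^n$ of the C-stationary points, but exponentially many remain. Moreover $\mathbb EN_{0,s}=2^{-n}\binom ns(2^s-2)$. So the mean is carried by minima that misclassify about one third of the sample, although the sample is separable.

### 3.2 Typical Count

In the next theorem the features are deterministic and may vary arbitrarily with $n$.

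**Theorem 3.6.**

*(a) If $n>d+1$, then*

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\Big(\frac{n+d+1}{n-d-1}\Big)^{d+1}.$$

*Consequently, if $d=o(\sqrt n)$, then $N\big/\big(2(n/2)^d/d!\big)\to1$ in probability.*

*(b) If $d\to\infty$ and $d=o(n)$, then $\frac dnN^{1/d}\to\frac e2$ in probability.*

*(c) There is an absolute constant $K$ with the following property. Fix $n-\ell$ labels arbitrarily and draw the other $\ell$ uniformly. For $d\le t\le\ell/K$,*

$$\mathbb P\big(N\ge e^{-Kt}(\ell/d)^d\big)\ge1-e^{-t}.$$

Part (c) also covers informative labels with noise. Flipping each label with probability $\eta\le1/2$ is the same as redrawing it with probability $2\eta$. So there are exponentially many minima in $d$ once $\eta n/d$ exceeds an absolute constant.

### 3.3 Fixed Regularization

We now drop both assumptions. Let $N^{\rm str}$ count the strict local minimizers.

**Proposition 3.7.** *For every $c,\rho>0$ and almost all features, $\mathbb EN^{\rm str}\le M(n,d)$.*

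**Theorem 3.8.** *Fix $c,\rho>0$. Let the $x_i\sim\mathcal N(0,I_d)$ be independent of each other and of the labels, and let $n\to\infty$ with $n/d\to\alpha\in(0,\infty)$.*

*(a) With $h(t)=-t\log t-(1-t)\log(1-t)$,*

$$\frac1n\log\mathbb EN^{\rm str}\longrightarrow\begin{cases}\log(3/2),&\alpha\le3,\\ h(1/\alpha)-(\log2)/\alpha,&\alpha\ge3.\end{cases}$$

*(b) If $\alpha<1$, there is $\varepsilon(\alpha)>0$ such that $N^{\rm str}\ge e^{\varepsilon(\alpha)n}$ with probability $1-o(1)$.*

The rate is unchanged at the surjectivity threshold $\alpha=1$ and at the separability threshold $\alpha=2$. The dominant minima fit only $2n/3$ points, and this number reaches Cover's capacity $2d$ at $\alpha=3$.

## 4 DISCUSSION

### 4.1 Two Examples

**Example 4.1.** Take the points $0,1,3\in\mathbb R$ and small $c$. The labelings $+++$, $++-$, $+-+$ and $+--$ have $0,1,2$ and $2$ nonconstant local minima. Their negatives have the same numbers. The mean is $10/8=M(3,1)$.

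**Example 4.2** (the mean need not be typical when $n=d$). Take $x_i=t_ie_i$. Outside $A$, the interpolant $f_{A,v}$ has the constant value $\sum_At_i^{-2}v_i/\sum_At_i^{-2}$. So Assumption 3.1 holds for almost all $t$, and for small $c$ all errors of a nonconstant local minimum lie in one class. If the class sizes are $n_\pm$, then $N\le2^{n_+}+2^{n_-}$. With high probability this is $2^{n/2+o(n)}$, far below $(3/2)^n$.

### 4.2 Semi-proximal ADMM

Every minimum counted by $N$ is a fixed point of Algorithm 1 of Tian and So [2022] once its penalty $\beta$ is large. Take the multiplier $-c|\mu_i|$ on $A$ and $0$ elsewhere. The linear step and the multiplier step then do not move. By their Lemma 3.3, neither does the proximal step, provided its parameter is below $2\min(1,\min_j|q_j|)$.

### 4.3 On Assumptions 3.1 and 3.2

An interpolant $f_{A,v}$ is nonconstant and depends only on the features in $A$. Assumption 3.1 asks every other feature to avoid three hyperplanes. It therefore holds almost everywhere by Fubini's theorem.

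If $Z$ is surjective, then

$$\sigma^2\|\mu\|^2\le\|\theta\|^2=\sum_{i\in A}\mu_iv_i\le\sqrt n\,\|\mu\|,$$

so $\mu^*\le\sqrt n/\sigma^2$. For Gaussian features with $\alpha<1$, $\sigma^2$ is of order $n$. Every fixed pair $c,\rho$ then satisfies Assumption 3.2 with probability $1-o(1)$.

## 5 PROOF SKETCH

**Exact count.** A stationary point is determined by its boundary set, its correct set and the labels on the latter. Exactly one choice of the remaining labels makes it stationary. This reduces the count to Fact 2.1, in the spirit of Wendel's sign-symmetry argument.

**Typical count.** Whether a candidate is a local minimum depends only on the labels in its margin slab. Fixing $a$ labels raises the mean by a factor of at most $(1+(d+1)/n)^a$, which yields the second moment. For the lower bounds we compare $N$ with a monotone count by a coordinatewise replacement, a counting version of an argument of McDiarmid [1980]. Slab sizes are controlled by the sampling method of Clarkson and Shor [1989] and the double counting of Gärtner and Welzl [2001].

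**Fixed regularization.** Requiring a slowly vanishing margin costs only a factor $e^{-o(n)}$. A small block of spare coordinates then forces all multipliers to be small.

## 6 LIMITATIONS & REMARKS

- For $n>d+1$, the threshold $1/\mu^*$ can be very small. In that range our only lower bound at fixed $c,\rho$ is Theorem 3.8(a).
- We do not determine the typical exponent when $d$ is proportional to $n$. We also do not know whether the range $d=o(\sqrt n)$ in Theorem 3.6(a) is optimal.
- The counts do not measure basins of attraction, so they do not predict which minimum an algorithm finds.

# Supplementary Material

## A Optimality Condition

**Lemma A.1.** *Suppose Assumption 3.1 holds. Minimize $\frac12\|\theta\|^2$ under constraints of the form $y_if(x_i)\ge r_i\in\{0,1\}$ or $f(x_i)=0$, with at most one per point. If a solution is nonconstant, then it is unique and is an interpolant $f_{A,v}$, where $A$ is the active set. Moreover $\mu_i\ne0$ on $A$, and each active inequality has KKT multiplier $y_i\mu_i>0$.*

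*Proof.* By the KKT conditions, $(\theta,0)$ lies in the span of the active vectors $(x_i,1)$. Write $(\theta,0)=\sum_A\mu_i(x_i,1)$ with linearly independent active vectors and nonzero coefficients. Since $\sum\mu_i=0$ and $\sum\mu_if(x_i)=\|\theta\|^2>0$, the values $v=f|_A$ are nonconstant. So $f=f_{A,v}$.

By Assumption 3.1 no other constraint is active, and linear independence identifies the multipliers. Strict convexity determines $\theta$. The intercept is fixed by an equality constraint if there is one. Otherwise $\sum\mu_i=0$ gives active inequalities of both labels, which fix it. □

For a separable set $S$ containing both labels, *the SVM on $S$* means the solution for the constraints $q_i\ge1$, $i\in S$.

**Lemma A.2** (standard exact penalty). *Suppose $f^*$, with $\theta^*\neq0$, minimizes $\frac12\|\theta\|^2$ subject to $q_i\ge r_i$ for $i\in J$, with multipliers $a_i<1/c$. Then $f^*$ is the unique minimizer of*

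$$G(f)=\frac c2\|\theta\|^2+\sum_{i\in J}(r_i-q_i)_+ .$$

*Proof.* The KKT conditions give $\sum a_i(r_i-q_i)=\theta^{*\top}(\theta^*-\theta)$. Hence

$$G(f)\ge G(f^*)+\frac c2\|\theta-\theta^*\|^2+\sum_{i\in J}(1-ca_i)(r_i-q_i)_+ .$$

A minimizer is therefore feasible and has $\theta=\theta^*$. Since $\sum a_iy_i=0$ and $a\ne0$, constraints of both labels are active at $f^*$. So $b=b^*$. □

*Proof of Proposition 3.3.* Let $f$ be nonconstant and DC-critical. Put $J=\{i:q_i\ge0\}$ and $r_i=\mathbf 1\{q_i>0\}$. By (2.1), $f$ minimizes $G$.

A large multiple of $f$ satisfies all the constraints $q_i\ge r_i$, so the quadratic program in Lemma A.2 has a solution $f^*$. It is nonconstant, since otherwise $G(f^*)=0<G(f)$. By Lemma A.1 it is an interpolant with multipliers at most $\mu^*<1/c$. Lemma A.2 gives $f=f^*$. The conditions on $A$ follow from Lemma A.1. Those outside $A$ follow from feasibility and Assumption 3.1.

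Conversely, suppose the conditions hold. Near $f$,

$$F=\frac c2\|\theta\|^2+\sum_{i\in A}\phi_1(q_i)+\text{const},$$

and the $z_i$, $i\in A$, are linearly independent. So the limiting subdifferential is exactly $c(\theta,0)+\sum_Az_i\,\partial\phi_1(q_i)$ [Rockafellar and Wets, 2009, 8.8(c), 10.5, 10.7]. Here $\partial\phi_1(1)=[-1,0]$ and $\partial\phi_1(0)=\{-1,0\}$. The Clarke subdifferential is the convex hull of this set.

The only coefficients of the $z_i$ that produce $0$ are $-c|\mu_i|\in(-1,0)$. Thus $f$ is C-stationary, and it is not l-stationary if $v$ has a zero entry. If $v$ has none, then $F-G$ is constant near $f$, and Lemma A.2 gives strict local minimality. □

## B Proofs of Theorem 3.4 and Proposition 3.7

*Proof of Theorem 3.4.* Since $v$ is nonconstant and $|A|\le d+1$, only $k\le d$ and $s\ge1$ occur. Fix disjoint sets $S,B$ of sizes $s,k$. We count pairs $(y,f)$ in which $f$ is a nonconstant C-stationary point with correct set $S$ and boundary set $B$.

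The labeling $y_S$ must be the sign pattern of an affine function vanishing on $B$. If $k=0$, it must also be nonconstant. Apply Fact 2.1 in the quotient of $\mathbb R^{d+1}$ by the span of $\{(x_i,1):i\in B\}$. There are $C(s,d+1-k)-2\cdot\mathbf 1\{k=0\}$ such labelings.

Fix one, and let $g$ minimize $\|\theta\|$ subject to $y_ig(x_i)\ge1$ on $S$ and $g(x_i)=0$ on $B$. This program is feasible and has no constant feasible point. By Lemma A.1, its unique solution is an interpolant $f_{A,v}$ with $B\subseteq A\subseteq S\cup B$. It does not depend on the labels outside $S$.

By Proposition 3.3, any $f$ being counted satisfies the KKT conditions of this program, so $f=g$. By the same proposition, $g$ is counted exactly when

$$y_i=\operatorname{sign}\mu_i\quad(i\in B),\qquad y_j=-\operatorname{sign}g(x_j)\quad(j\notin S\cup B).$$

All these signs are nonzero. So each admissible $y_S$ has exactly one completion. Sum over $S,B$ and divide by $2^n$. □

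*Proof of Proposition 3.7.* Let $f$ be a strict local minimizer with correct set $S$, and put $G_S=\frac c2\|\theta\|^2+\sum_S(1-q_i)_+$. We have $F\le G_S+n-|S|$, with equality at $f$. So $f$ is the unique minimizer of the convex function $G_S$.

The set $S$ contains both labels, since otherwise $G_S$ has a half-line of minimizers. For features in general position, this leaves at most $H(|S|)$ choices of $y_S$. For each, $f$ is nonconstant and depends only on the data in $S$. For almost all features it vanishes at no other data point, so the remaining labels are forced. Sum over $S$ and divide by $2^n$. □

## C Technical Lemmas

Let $\mathcal F$ be the set of interpolants $f=f_{A,v}$ with $v_i\mu_i>0$ for all $i\in A$. This set does not depend on the labels. Write

$$A_f=A,\qquad I_f=\{j:|f(x_j)|<1\},\qquad L_f=A_f\cup I_f.$$

Proposition 3.3 says that

$$N=\sum_{f\in\mathcal F}\mathbf 1\{y=\operatorname{sign}f\text{ on }A_f,\ \ y=-\operatorname{sign}f\text{ on }I_f\}.\tag{C.1}$$

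For $W\subseteq[n]$, let $\mathcal F(W)=\{f\in\mathcal F:A_f\subseteq W,\ I_f\cap W=\emptyset\}$. By the KKT conditions and Lemma A.1, its members are exactly the SVMs of the nonconstant separable labelings of $W$. So $|\mathcal F(W)|=H(|W|)$.

Call $W$ *$p$-random* if it contains each point independently with probability $p$. Averaging over such a set gives

$$\sum_{f\in\mathcal F}p^{|A_f|}(1-p)^{|I_f|}=\mathbb E\,H(\mathrm{Bin}(n,p)).\tag{C.2}$$

**Lemma C.1** (conditioning). *Let $\delta=(d+1)/n$. For every $R\subseteq[n]$ and every $y_R$,*

$$\mathbb E[N\mid y_R]\le(1+\delta)^{|R|}M(n,d).$$

*Proof.* Let $a=|R|$. Consider a pair $(y,f)$ in which $y$ extends $y_R$ and $f$ is counted by $N$, with correct set $S$. Record $W=S\setminus R$ and the nonconstant separable labeling $\operatorname{sign}f$ on $W\cup R$. The record and $y_R$ determine $S$ and $y_S$, then $f$, and then $y$. Therefore

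$$\mathbb E[N\mid y_R]\le g(a):=\mathbb E\,H(a+Y),\qquad Y\sim\mathrm{Bin}(n-a,\tfrac12).$$

Put $\Delta(s)=H(s)-H(s-1)$ and $\Delta(0)=0$. For $s\ge2$ we have $s\binom{s-2}{j-1}\le(j+1)\binom{s-1}{j}$. Hence $s\Delta(s)\le(d+1)H(s)$ for all $s\ge0$.

For $a<n$, let $\zeta$ be one of the coins summed in $Y$. By exchangeability,

$$g(a+1)-g(a)=\mathbb E[\zeta\Delta(a+Y)]=\mathbb E\Big[\frac Y{n-a}\Delta(a+Y)\Big]\le\mathbb E\Big[\frac{a+Y}n\Delta(a+Y)\Big]\le\delta g(a).$$

Finally, $g(0)=M(n,d)$. □

**Lemma C.2** (monotone comparison). *Let $U=\sum_f\mathbf 1\{y=\xi^f\text{ on }J_f\}$ for finitely many sets $J_f$ and sign vectors $\xi^f$. Let $U^+=\#\{f:J_f\subseteq W\}$, where $W$ is $\frac12$-random. Then for $\tau>0$,*

$$\mathbb P(U<\tau/2)\le2\,\mathbb P(U^+<\tau).$$

*Proof.* Change the required sign at one coordinate to $+1$ in every term. Given the other coordinates, the two equally likely values of the sum change from $u_0+u_+$ and $u_0+u_-$ to $u_0+u_++u_-$ and $u_0$, where $u_\pm\ge0$. This cannot decrease the mean of a convex function. Doing so for every coordinate gives

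$$\tfrac\tau2\,\mathbb P(U<\tau/2)\le\mathbb E(\tau-U)_+\le\mathbb E(\tau-U^+)_+\le\tau\,\mathbb P(U^+<\tau).\qquad\square$$

**Lemma C.3** (cost of a margin). *Let $g_1,\dots,g_s$ be independent standard Gaussian vectors in $\mathbb R^D$, and let $\Gamma$ be the distance from $0$ to their convex hull. For $0<\gamma\le1$,*

$$\mathbb P(\Gamma\ge\gamma)\ge\tfrac12e^{-3s\gamma}\,2^{-s}C(s,D).$$

*Proof.* Fact 2.1 and sign symmetry give $\mathbb P(\Gamma>0)=2^{-s}C(s,D)$.

For a set $J$ of size $k\le D$, let $\pi$ be the projection of $0$ onto the affine hull of $g_J$. Consider the event that $\pi$ lies in the relative interior of the convex hull of $g_J$, and $g_j^\top\pi>\|\pi\|^2$ for all $j\notin J$. Up to null sets these events partition $\{\Gamma>0\}$, and on each of them $\Gamma=\|\pi\|$.

The centroid of $g_J$ is independent of the differences $g_i-g_j$ with $i,j\in J$. Its component orthogonal to their span is $\pi$. Its component in their span, together with the differences, decides the relative interior condition. So that condition is independent of $\|\pi\|\sim\chi_{D-k+1}/\sqrt k$. On $(0,\infty)$, the density of $\Gamma$ is therefore a nonnegative combination of the functions

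$$t^{D-k}e^{-kt^2/2}\,\bar\Phi(t)^{s-k},$$

where $\bar\Phi$ is the Gaussian tail. Each has logarithmic derivative at least $-3s$ on $(0,2]$. Hence $\mathbb P(\gamma<\Gamma<2\gamma)\ge e^{-3s\gamma}\,\mathbb P(0<\Gamma<\gamma)$, and the claim follows. □

## D Proof of Theorem 3.6

Write $M=M(n,d)$. For $s\ge1$ we have $\binom{s}{j+1}/n\le\binom{s-1}j\le\binom sj$. Taking binomial moments gives

$$\frac2n\sum_{j=2}^{d+1}\binom nj2^{-j}\le M\le2\sum_{j=1}^d\binom nj2^{-j}.\tag{D.1}$$

### D.1 Part (a)

Put $p=(1-\delta)/2$. By (C.1) and Lemma C.1,

$$\mathbb EN^2\le M\sum_f(1-p)^{|L_f|}\le M\Big(\frac{1-p}p\Big)^{d+1}\sum_fp^{|A_f|}(1-p)^{|I_f|}.$$

The last sum is at most $M$, by (C.2) and monotonicity of $H$. This proves the moment bound, which is $1+o(1)$ when $d=o(\sqrt n)$.

Convexity of $H$ gives $M\ge H(\lfloor n/2\rfloor)$. Together with (D.1), this gives $M\sim2(n/2)^d/d!$ in that range. Chebyshev's inequality finishes the proof. □

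### D.2 Part (b)

By (D.1), $M\le2(en/(2d))^d$ for $n\ge2d$. Markov's inequality gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,0.1)$ and an integer $k\ge1$. Let $W_1$ be $(\frac12-\varepsilon)$-random, and let $W_2$ be independent and $\varepsilon$-random. Their union can be coupled inside a $\frac12$-random set $W$. With probability $1-o(1)$,

$$m:=|W_1|\ge m_0:=\lceil(\tfrac12-2\varepsilon)n\rceil.$$

Condition on such an $m$. The estimates below are uniform in $m$.

**Step 1 (most slabs have few interior points).** Let $|W'|=m+1$ and $j\in W'$. The members of $\mathcal F(W'\setminus j)$ with $j\notin I_f$ are exactly the members of $\mathcal F(W')$ with $j\notin A_f$. Since $|A_f|\le d+1$,

$$\begin{aligned}\sum_{j\in W'}\#\{f\in\mathcal F(W'\setminus j):j\in I_f\}&\le(m+1)H(m)-(m-d)H(m+1)\\&=H(m)+2\sum_{i=1}^d(d-i)\binom mi\le2H(m).\end{aligned}$$

The last inequality holds for large $n$ because $d=o(m)$. Averaging over $W'$ gives

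$$\mathbb E\sum_{f\in\mathcal F(W_1)}|I_f|\le\frac{n-m}{m+1}\,2H(m)\le5H(m).$$

So, except with probability $10/k$, the family $\mathcal G=\{f\in\mathcal F(W_1):|I_f|\le k\}$ has at least $H(m)/2$ members.

**Step 2 (each point is interior to few slabs).** Suppose $f\in\mathcal F(W_1)$ and $j\in I_f$. Shifting the intercept shows that both labels at $j$ extend the labeling of $W_1$ separably. Every separable labeling has at least one such extension. So $j$ belongs to $I_f$ for at most $H(m+1)-H(m)$ members. This is $o(H(m))$, by the inequality $s\Delta(s)\le(d+1)H(s)$.

**Step 3 (sprinkling).** Fix $W_1$ with $|\mathcal G|\ge H(m)/2$, and let $X=\#\{f\in\mathcal G:I_f\subseteq W_2\}$. Its mean is at least $\varepsilon^kH(m)/2$. Its variance is at most the number of ordered pairs whose sets $I_f$ intersect, which is $k\cdot o(H(m)^2)$ by Step 2. Thus $X\ge\varepsilon^kH(m)/4$ with probability $1-o(1)$.

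Each $f$ counted by $X$ has $L_f\subseteq W$. Applying Lemma C.2 to (C.1) gives

$$\mathbb P\big(N<\varepsilon^kH(m_0)/8\big)\le20/k+o(1).$$

By Stirling's formula, $H(m_0)^{1/d}\sim em_0/d$. Let $n\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$. □

### D.3 Part (c)

Call a set *maximal* if it contains both labels and is maximal under inclusion among separable sets. The SVM on a maximal set vanishes at no data point, by Assumption 3.1, so it misclassifies every other point. Hence $N$ is at least the number of maximal sets.

Distinct maximal sets of a subsample extend to distinct maximal sets of the whole sample. It therefore suffices to count maximal sets when $\ell=n$.

Put $\tau=(n/(4d))^d$. For large $K$,

$$H(\lceil n/3\rceil)\ge2\tau,\qquad H(n)\le2(en/d)^d\le2\cdot11^d\tau.$$

Let $r=\lceil K_1t\rceil$, with $K_1$ a large absolute constant, and put $\eta=4\cdot22^d(2/3)^r$.

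**Step 1 (many starting points).** Let $U$ count those $f\in\mathcal F$ with $|I_f|\le r$ and $y=\operatorname{sign}f$ on $A_f$. Its monotone version satisfies

$$U^+\ge H(|W|)-\#\{f\in\mathcal F(W):|I_f|>r\}.$$

By (C.2) with $p=1/4$, the subtracted term has mean

$$\sum_{|I_f|>r}2^{-|L_f|}\le2^{d+1}(2/3)^rH(n)\le\eta\tau.$$

Also $\mathbb P(|W|<n/3)\le e^{-n/18}$. By Lemma C.2, $U\ge\tau/2$ except with probability $2e^{-n/18}+2\eta$.

**Step 2 (extension to maximal sets).** Let $\xi$ be a nonconstant separable labeling of $[n]$. For each $f\in\mathcal F$ with $\operatorname{sign}f=\xi$ on $A_f$, put $V(f,\xi)=\{j:\xi_jf(x_j)<1\}$. If a set contains $A_f$ and avoids $V(f,\xi)$, then $f$ is the SVM of $\xi$ on that set. For a $p$-random set these events are disjoint, so

$$\sum_fp^{|A_f|}(1-p)^{|V(f,\xi)|}\le1.\tag{D.2}$$

For each $f$ counted by $U$, extend its correct set to a maximal set $S$. Let $\xi$ equal $y$ on $S$ and $-y$ elsewhere. This is the sign pattern of the SVM on $S$, and $\operatorname{sign}f=\xi=y$ on $A_f$.

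If $j\in V(f,\xi)\setminus I_f$, then $\operatorname{sign}f(x_j)=-\xi_j$. Were $j\notin S$, it would be correct for $f$ and hence in $S$. Therefore

$$y=\xi\quad\text{on }A_f\cup\big(V(f,\xi)\setminus I_f\big).\tag{D.3}$$

**Step 3 (few starting points share an extension).** Consider all pairs $(f,\xi)$ with $\operatorname{sign}f=\xi$ on $A_f$, $|I_f|\le r$ and $|V(f,\xi)|>3r$. By (D.2) with $p=1/4$, the expected number satisfying (D.3) is at most

$$\sum_{(f,\xi)}2^{\,r-|A_f|-|V(f,\xi)|}\le H(n)\,2^{d+1+r}(2/3)^{3r}\le\eta\tau.$$

Except with probability $4\eta$, fewer than $\tau/4$ do. Then at least $\tau/4$ starting points have $|V(f,\xi)|\le3r$.

By (D.2) with $p=1/2$, each $\xi$ arises from at most $2^{d+1+3r}$ of these. So there are at least $\tau2^{-d-3-3r}\ge e^{-Kt}(n/d)^d$ maximal sets. The failure probability is at most $2e^{-n/18}+6\eta\le e^{-t}$, if $K_1$ and then $K$ are large enough. □

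## E Proof of Theorem 3.8

### E.1 Part (a)

The terms $\binom nj2^{-j}$ peak at $j=n/3+O(1)$. By (D.1) and Stirling's formula, $\frac1n\log M(n,d)$ has the stated limit. Proposition 3.7 gives the upper bound.

For the lower bound, put $d_2=\lceil d/\log d\rceil$, $d_1=d-d_2$ and $\gamma=1/\log d$. Split $x_i=(x_i',x_i'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. For a set $S$ of size $s\ge2$, consider three independent events:

1. Some unit vector $u$ satisfies $y_iu^\top x_i'\ge\gamma$ on $S$.
2. The set $S$ contains both labels.
3. On $S$, we have $d_2/2\le\|x_i''\|^2\le2d_2$ and $|x_i''^\top x_j''|\le\sqrt{d_2}\log d$ for $i\ne j$.

The probability of the first is bounded below by Lemma C.3. The second has probability at least $1/2$. The third has probability $1-o(1)$, by Gaussian tail bounds and a union bound.

On their intersection, the SVM on $S$ has $\|\theta\|\le1/\gamma$. Its multipliers satisfy $\sum a_j=\|\theta\|^2$ and $\theta''=\sum a_jy_jx_j''$. Taking the inner product with $y_ix_i''$ gives

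$$a_id_2/2\le\sqrt{2d_2}/\gamma+\gamma^{-2}\sqrt{d_2}\log d.$$

So $\max_ia_i<1/c$ for large $d$. By Lemma A.2, this SVM uniquely minimizes $G_S$.

Conditionally on the data in $S$, it strictly misclassifies every other point with probability $2^{s-n}$. In that case $F-G_S$ is locally constant, so it is a strict local minimizer with correct set $S$. Summing over $S$,

$$\mathbb EN^{\rm str}\ge\tfrac18e^{-3n\gamma}\,2^{-n}\sum_{s\ge2}\binom nsC(s,d_1)\ge e^{-o(n)}M(n,d_1-1).$$

Since $d_1/d\to1$, the rates match. □

### E.2 Part (b)

Let $X$ have rows $x_i$. Its singular values lie in $[\sqrt d-\sqrt n-t,\sqrt d+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. So for some $K=K(\alpha)\ge1$, the following hold with probability $1-o(1)$:

- The singular values lie in $[\sqrt n/K,K\sqrt n]$.
- Assumptions 3.1 and 3.2 hold.
- The set $P=\{1,\dots,\lfloor n/2\rfloor\}$ has at least $n/9$ points of each label.

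**Step 1 (stability).** For $S\supseteq P$, let $(\theta_S,b_S)$ be the SVM on $S$. Solving $X\theta=y$ shows that $\|\theta_S\|\le K$. The average of $\theta_S^\top x_i$ over either class in $P$ has absolute value at most $3K\|\theta_S\|$. The margin constraints then give

$$\|\theta_S\|\ge1/(3K),\qquad|b_S|\le3K^2.$$

If $S\subseteq S'$, then $\theta_S$ is the shortest vector in a convex set containing $\theta_{S'}$. Hence

$$\theta_S^\top\theta_{S'}\ge\|\theta_S\|^2,\qquad\|\theta_{S'}-\theta_S\|^2\le\|\theta_{S'}\|^2-\|\theta_S\|^2.\tag{E.1}$$

Adding a point $j\notin S$ with $q_j\ge0$ raises $\|\theta_S\|^2$ by at most $K^2/n$. Indeed, the shortest $w$ with $Xw=y_je_j$ has $\|w\|^2\le K^2/n$. It is orthogonal to $\theta_S\in\operatorname{span}\{x_i:i\in S\}$, and $(\theta_S+w,b_S)$ is feasible for the larger set.

**Step 2 (deleting badly classified points).** Put $u=\theta_P/\|\theta_P\|$ and

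$$R=\{j\notin P:y_ju^\top x_j\le-24K^3\}.$$

With probability $1-o(1)$, $|R|\ge\varepsilon_0n$ for some $\varepsilon_0(\alpha)>0$. Let $T$ be a uniformly random subset of $R$, and let $S=[n]\setminus T$.

Condition on $T$, the labels, the features in $S$ and all the numbers $u^\top x_j$. The components of $x_j$, $j\in T$, orthogonal to $u$ remain independent standard Gaussians. The bounds $\theta_S^\top u\ge1/(3K)$ and $\|\theta_S\|\le K$ are determined by the conditioning, and hold with probability $1-o(1)$ by Step 1.

When they hold, the variables $y_j\theta_S^\top x_j$, $j\in T$, are independent Gaussians with means at most $-8K^2$ and variances at most $K^2$. So with probability $1-o(1)$, at most $|R|/50$ of them exceed $-5K^2$.

**Step 3 (few points return).** Starting from $S$, repeatedly add one point with $q_j\ge0$ and recompute the SVM. Suppose this makes $r=\lceil|R|/20\rceil$ additions and reaches $S'$. Each added point satisfies $y_j\theta_{S'}^\top x_j\ge-3K^2$. So at least $0.6r$ of these values have moved by $2K^2$ or more. By Step 1,

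$$2.4K^4r\le\|X(\theta_{S'}-\theta_S)\|^2\le K^2n\cdot rK^2/n=K^4r,$$

a contradiction.

The process therefore stops after at most $|R|/20$ additions. By Proposition 3.3 it stops at a strict local minimizer, whose error set $T'\subseteq T$ satisfies $|T\setminus T'|\le|R|/20$.

By Markov's inequality, with probability $1-o(1)$ over the data, this happens for at least half of the subsets $T\subseteq R$. Each $T'$ arises from at most $\sum_{i\le|R|/20}\binom{|R|}i\le2^{0.3|R|}$ of them. Hence $N^{\rm str}\ge2^{0.7\varepsilon_0n-1}$. □
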